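\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\rn}[1]{[\![#1]\!]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Sensitivity of One-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output perturbation makes a completed rating matrix private by adding noise in proportion to its sensitivity, the largest change that one rating can cause. We determine how small this sensitivity can be for an accurate estimator. Consider $d\times d$ matrices of fixed rank with $k$ one-bit ratings per row on average, where $C\log d\le k\le d^{o(1)}$. For $0<\gamma<1$, the least $L_p$-sensitivity compatible with mean squared error $k^{-\gamma}$ is
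\[
d^{\max\{1/p,\;2/p-1+\gamma/2\}+o(1)}.
\]
In particular, the least $L_1$-sensitivity is $d^{1+\gamma/2+o(1)}$, polynomially more than the effect of rewriting a whole row. The $L_1$ lower bound holds for every estimator, already at rank one and for an average rating. The upper bound holds for all values of the ratings, without spectral gap or incoherence assumptions. It is attained for all $p$ at once by spectral thresholding with a self-consistent diagonal correction.
\end{abstract}

\section{Introduction}

Recommendation systems often learn from binary feedback. One-bit matrix completion~\cite{dav} models this feedback as noisy signs of a low-rank preference matrix and estimates the matrix from a small sample. Since the estimate can reveal individual ratings, one would like to release it under differential privacy (DP)~\cite{dwork}.

Li, Wei, Huang, Mao and Wang~\cite{li} proposed four mechanisms for this purpose. Their output perturbation adds Laplace noise to the completed matrix, and its analysis takes the $L_1$-sensitivity to be $2\alpha$, where $\alpha$ bounds the entries. That value bounds the change in one entry, whereas the Laplace mechanism requires the total change over all entries. One could try to repair the mechanism by choosing a more stable estimator. This raises the question studied here: \emph{how little can one rating move the completed matrix, if the completion is to be accurate?}

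There is a natural guess. With $n=kd$ ratings and $d^2$ predictions, each rating is responsible for $d/k$ predictions. Equivalently, it should move its own row and column by about $1/k$ per entry. The estimator ``row mean plus column mean minus grand mean'' behaves in this way.

For low-rank matrices the guess is wrong by a power of $d$. To estimate a user's factor from a signal of strength $\theta$, one must weight her ratings by the item factors and divide by $\theta$. The item factors come from other users' ratings, at the cost of another division by $\theta$. This continues for $\log d/\log k$ steps, until paths in the graph of ratings begin to meet. We prove that no estimator avoids this amplification, and that essentially nothing worse is necessary.

Our contributions are the following.
\begin{itemize}
\item We prove that mean squared error $\delta$ forces an $L_1$-sensitivity of roughly $(d/k)\,\delta^{-\log d/(2\log k)}$, even for an average rating in a random dataset (Theorem~\ref{lower}).
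\item We construct an estimator with a corresponding worst-case guarantee (Theorem~\ref{upper}). Together, the bounds give the exact exponent of the optimal $L_p$-sensitivity for every $p$ when $n=d^{1+o(1)}$ (Theorem~\ref{main}).
\item We deduce that the estimator of~\cite{li} has $L_1$-sensitivity at least $d^{5/4-o(1)}$ in this regime. Moving the Laplace noise to bounded low-rank factors does not solve the problem: noise of constant scale then requires $n\ge d\exp(\Omega(\sqrt{\log d}))$ (Section~\ref{cons}).
\end{itemize}

Section~\ref{rel} discusses earlier work and Section~\ref{pre} fixes the model. Section~\ref{res} states the results, Section~\ref{cons} applies them, and Section~\ref{conc} concludes. The two main proofs are in the appendices.

\section{Related Work}\label{rel}

\subsection{One-Bit Matrix Completion}
Davenport {\it et al.}~\cite{dav} introduced the model and proved an error bound of order $k^{-1/2}$ for nuclear-norm constrained maximum likelihood. Cai and Zhou~\cite{cz} treated the max-norm. Klopp {\it et al.}~\cite{klopp} obtained order $(\log d)/k$ at fixed rank. These results concern accuracy and do not control the effect of one rating.

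\subsection{Differential Privacy and Sensitivity}
Dwork {\it et al.}~\cite{dwork} calibrated noise to sensitivity. Chaudhuri {\it et al.}~\cite{cms} applied the idea to strongly convex risk minimization, and Friedman {\it et al.}~\cite{fbk} to matrix factorization. Hardt and Roth~\cite{hr} and d'Orsi and Novikov~\cite{dn} gave private low-rank approximations whose error depends on the coherence of the input. The latter use a Frobenius sensitivity bound for singular subspaces that also depends on a spectral gap.

The closest general framework is that of Chakraborty, Luo and Barber~\cite{clb}, who study minimax estimation under stability constraints. Their worst-case lower bound couples two data distributions. In our problem this method gives at most order $d/k$ in $L_1$, because any coupling of the ratings under $\m M$ and $\m M'$ changes at least $c(k/d)\|\m M-\m M'\|_1$ of them in expectation. Varma and Yoshida~\cite{vy} studied the average sensitivity of graph algorithms. Fleming and Yoshida~\cite{fy} proved polynomial worst-case sensitivity bounds for NP-hard approximation problems, and asked about tractable problems and average sensitivity. Theorem~\ref{lower} has both features, although it concerns estimation rather than constraint satisfaction. Yu and Zadik~\cite{yz} gave lower bounds for estimators that are stable under added noise, which is a different requirement. We know of no earlier lower bound for arbitrary completion estimators beyond order $d/k$.

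Several of our tools have precedents. Integration by parts against a prior underlies the van Trees inequality~\cite{gl} and the score attack~\cite{cwz}; we iterate it along paths. Self-avoiding paths have been used to build estimators~\cite{mas}; here they constrain all estimators. Zhang~\cite{zhang} proposed learning a diagonal matrix to suppress localized eigenvectors. Our correction has the same purpose, and its convex formulation allows a worst-case analysis.

\section{Preliminaries}\label{pre}

\subsection{Notations}
For a matrix $\m Z$, we write $\|\m Z\|_p$ for the entrywise $p$-norm, and $\|\m Z\|$, $\|\m Z\|_F$, $\|\m Z\|_*$ for the operator, Frobenius and nuclear norms. Row $v$ is $\m Z_v$, with Euclidean length $|\m Z_v|$. The matrix of absolute values is $\operatorname{abs}(\m Z)$, and
\[
\operatorname{dil}(\m Z)=\begin{pmatrix}\m 0&\m Z\\ \m Z^\top&\m 0\end{pmatrix}.
\]
Positive constants $c,C$ may change from line to line and depend only on the parameters $h,\alpha,r$ below. We assume that $d$ is sufficiently large.

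\subsection{One-Bit Matrix Completion}
Fix $\alpha>0$ and $r\ge1$. Let $\mathcal M$ be the set of $d\times d$ matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$. Each pair $(a,b)$ belongs to $\Omega$ independently with probability $k/d$, so $\E|\Omega|=n=kd$. Throughout, $C\log d\le k\le d$ for a large constant $C$.

Given $\m M\in\mathcal M$, the ratings $\m Y_{ab}\in\{\pm1\}$ on $\Omega$ are independent, and equal $1$ with probability $h(\m M_{ab})$. We set $\m Y=0$ off $\Omega$. We assume that $\mu=2h-1$ is odd and real analytic, with $\mu'>0$. The logistic and Gaussian models of~\cite{dav,li} satisfy this. An estimator is any map $f$ from the data to $\R^{d\times d}$, and its risk is
\[
\risk(f)=\sup_{\m M\in\mathcal M}d^{-2}\,\E\|f(\m Y)-\m M\|_F^2 .
\]

We regard $\Omega$ as a bipartite graph on the set $V$ of $N=2d$ users and items, and put
\[
\m A=\operatorname{dil}(\m Y)/k,\qquad \G=\operatorname{abs}(\m A).
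\]
For an absolute constant $C_0\ge3$, call $\Omega$ \emph{good} if all degrees are at most $2k$, if $\|\G-\E\G\|\le C_0/\sqrt k$, and if
\begin{equation}\label{good}
\langle\G-\E\G,\operatorname{abs}(\m Z)\rangle\le C_0k^{-1/2}\|\m Z\|_*\quad\text{for all symmetric }\m Z.
\end{equation}

\begin{lemma}\label{random}
For a suitable $C_0$ and every $\m M\in\mathcal M$, with probability at least $1-C/d$, the set $\Omega$ is good and $\|\m A-\E\m A\|\le C_0/\sqrt k$.
\end{lemma}
\begin{proof}
Chernoff's bound controls the degrees. By~\cite[Theorem 5.2]{lr}, if a graph on $N$ vertices has independent edges of probability at most $2k/N$ and $2k\ge\log N$, then its adjacency matrix is within $C\sqrt k$ of its mean in operator norm, with probability at least $1-N^{-2}$. Applying this to the positive and negative ratings separately gives both operator norm bounds.

For~\eqref{good}, let $\xi=\sup\sum_{a,b}(1_{(a,b)\in\Omega}-k/d)|\m Z_{ab}|$, the supremum being over $d\times d$ matrices with $\|\m Z\|_*\le1$. By symmetrization and contraction~\cite[Chapter 11]{blm}, $\E\xi$ is at most twice the expected operator norm of a uniformly random signing of $\Omega$. This is at most $C\sqrt k$ by the case $\m M=\m0$ above. Also, $\xi$ is a convex $1$-Lipschitz function of independent indicators, so $\mathbb P(\xi>\E\xi+\sqrt k)\le e^{-k/2}$~\cite[Theorem 6.10]{blm}. The left side of~\eqref{good} is at most $2\xi\|\m Z\|_*/k$.
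\end{proof}

\subsection{Differential Privacy}
As in~\cite{li}, neighboring datasets have the same $\Omega$ and differ in one rating. Let $\m Y^e$ be $\m Y$ with the rating $e\in\Omega$ flipped. A mechanism is $\epsilon$-DP if such a flip changes the probability of every event by a factor of at most $\exp(\epsilon)$.

\begin{definition}[$L_p$-Sensitivity]
For $1\le p\le\infty$, let
\[
\Delta_p(f)=\max_{\Omega,\,\m Y,\,e\in\Omega}\|f(\m Y)-f(\m Y^e)\|_p,\qquad
\Delta_p^\star(\delta)=\inf\{\Delta_p(f):\risk(f)\le\delta\}.
\]
\end{definition}

\begin{lemma}[Laplace Mechanism]\label{lap}
Adding independent Laplace noise of scale $\sigma$ to the coordinates of $f$ is $\epsilon$-DP if and only if $\sigma\ge\Delta_1(f)/\epsilon$.
\end{lemma}
Sufficiency is from~\cite{dwork}. For necessity, the two output densities are continuous, and their ratio at $f(\m Y)$ is $\exp(\|f(\m Y)-f(\m Y^e)\|_1/\sigma)$.

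\section{Sensitivity of One-Bit Matrix Completion}\label{res}

Put $t=\log d/\log k$ and $\ell=\lfloor t\rfloor\ge1$.

\subsection{A Lower Bound for Every Estimator}

\begin{theorem}\label{lower}
There is $c_1>0$ such that, whenever $\risk(f)\le\delta\le c_1$, some $\m M\in\mathcal M$ of rank one satisfies
\begin{equation}\label{lb}
\frac1n\,\E\sum_{e\in\Omega}\|f(\m Y)-f(\m Y^e)\|_1\ \ge\ \frac{d}{k\log d}\Big(\frac{c_1}{\delta}\Big)^{\ell/2}.
\end{equation}
In particular, $\Delta_1(f)$ is at least the right side. Moreover, $\Delta_p(f)\ge c\,d^{1/p}/k$ for all $p$.
\end{theorem}
\begin{proof}See Appendix~\ref{pl}.\end{proof}

The theorem extends to randomized estimators under any coupling of the two runs. Indeed, replacing an estimator by its mean increases neither the risk nor the expected distances.

\subsection{An Estimator of Low Sensitivity}

A spectral estimate is most sensitive at vertices where a leading eigenvector is large, and arbitrary ratings need not give delocalized eigenvectors. We therefore subtract a diagonal matrix that penalizes such vertices.

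Fix a smooth nondecreasing function $\rho$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a threshold $0<\theta\le1/2$, define
\[
g(\lambda)=\sqrt{\lambda_+}\;\frac{(d+1)^{\rho(\lambda/\theta)}-1}{d},\qquad
\varphi=g^2,\qquad \Phi(\lambda)=\int_{-\infty}^\lambda\varphi,\qquad\kappa=\theta^3 .
\]
The function $\varphi$ is smooth and nondecreasing. It vanishes for $\lambda\le\theta$ and equals $\lambda$ for $\lambda\ge2\theta$. These functions act on symmetric matrices through their eigenvalues. Consider the strongly convex program
\begin{equation}\label{prog}
\Psi(\m A)=\min_{\m y\in\R^V}\ N\tr\Phi(\m A-\diag\m y)+\frac{\|\m y\|_2^2}{2\kappa}.
\end{equation}

\begin{algorithm}[h]
\caption{Diagonally corrected spectral thresholding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ratings $\m Y$ on $\Omega$; threshold $\theta$.
\STATE If $\Omega$ is not good, return $\m0$.
\STATE Find the minimizer $\m y$ of~\eqref{prog} and set $\m X=N\varphi(\m A-\diag\m y)$.
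\STATE For each user $a$ and item $b$, clip $\m X_{ab}$ to $[-\mu(\alpha),\mu(\alpha)]$ and apply $\mu^{-1}$.
\ENSURE The resulting $d\times d$ matrix $f_\theta(\m Y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $2C_0/\sqrt k\le\theta\le1/2$, and define $p_0\in(1,2]$ by $k^{1-1/p_0}=2C_0/\theta$. Then
\[
\risk(f_\theta)\le C\theta^2\log^r(1/\theta),\qquad
\Delta_p(f_\theta)\le C\Big(\frac{\log d}{\theta}\Big)^6\frac{d^{1/p}}{k}\quad\text{for }p_0\le p\le2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pu}.\end{proof}

The main computation is a smooth convex minimization in $2d$ variables. We do not claim that the test in line 1 is efficient. If it is omitted, the risk bound is unchanged, and the sensitivity bound still holds for all ratings on every good $\Omega$.

\subsection{The Optimal Trade-off}

\begin{theorem}\label{main}
Suppose that $k=d^{o(1)}$ and $C(\log k)^r/k\le\delta\le c_1$, and write $\delta=k^{-\gamma}$. For every $1\le p\le\infty$,
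\[
\Delta_p^\star(\delta)=d^{\max\{1/p,\;2/p-1+\gamma/2\}+o(1)} .
\]
One estimator attains this for all $p$.
\end{theorem}
\begin{proof}
Every fixed power of $k$, $\log d$ or $C^t$ is $d^{o(1)}$, and $\delta^{-t/2}=d^{\gamma/2}$. Thus~\eqref{lb} gives $\Delta_1(f)\ge d^{1+\gamma/2-o(1)}$. The lower bound follows from H\"older's inequality $\Delta_p\ge d^{2/p-2}\Delta_1$ and the last claim of Theorem~\ref{lower}.

For the upper bound, take $\theta=c\sqrt{\delta/(\log k)^r}$ in Theorem~\ref{upper}. Then $\risk(f_\theta)\le\delta$ and $1/p_0=1-\gamma/2+o(1)$. For $p_0\le p\le2$ we obtain $\Delta_p\le d^{1/p+o(1)}$. For $p<p_0$, use $\Delta_p\le d^{2/p-2/p_0}\Delta_{p_0}$. For $p>2$, use $\Delta_p\le(2\alpha)^{1-2/p}\Delta_2^{2/p}$.
\end{proof}

There is a transition at $p=2/(2-\gamma)$. Above it, the row-and-column guess has the correct exponent; for example, $\Delta_2^\star=d^{1/2+o(1)}$. Below it, accuracy has a polynomial price. When $k$ is polylogarithmic, reducing the error by a power of $\log d$ multiplies the optimal $L_1$-sensitivity by a power of $d$.

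\section{Consequences for Output Perturbation}\label{cons}

\subsection{Perturbing the Completed Matrix}
The output mechanism of~\cite{li} maximizes the likelihood subject to $\|\m X\|_\infty\le\alpha$ and $\|\m X\|_*\le\alpha d\sqrt r$. It then adds Laplace noise of scale $2\alpha/\epsilon$.

\begin{corollary}
For any rule of choosing the maximizer, the true privacy parameter of this mechanism is at least $\epsilon\,d^{5/4-o(1)}$ when $k=d^{o(1)}$. It is at least $c\,\epsilon\,d^{1/4}/\log d$ when $k=d$.
\end{corollary}
\begin{proof}
By~\cite[Theorem 1]{dav}, the maximizer has mean squared error at most $C/\sqrt k$ with probability $1-C/d$. It is bounded, so its risk is at most $C/\sqrt k$. Apply Theorem~\ref{lower} and Lemma~\ref{lap}.
\end{proof}

\subsection{Perturbing the Factors}
One may instead add noise to the user and item factors. The row-and-column guess suggests that a scale of order $1/(k\epsilon)$ would suffice.

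\begin{corollary}
Suppose an algorithm computes factors $\m U,\m V$ of any width, with entries bounded by $B$, such that $\m U\m V^\top$ has risk at most $\delta\le c_1/e^2$. If adding Laplace noise of scale $\sigma$ to their entries is $\epsilon$-DP, then
\[
\sigma\ge\frac{(c_1/\delta)^{\ell/2}}{\epsilon Bk\log d}.
\]
In particular, if $B$, $\epsilon$ and $\sigma$ are $O(1)$, then $n\ge d\exp(\Omega(\sqrt{\log d}))$.
\end{corollary}
\begin{proof}
We have $\|\m U\m V^\top-\m U'\m V'^\top\|_1\le dB(\|\m U-\m U'\|_1+\|\m V-\m V'\|_1)$, so Theorem~\ref{lower} and Lemma~\ref{lap} give the first claim. In the second case they give $e^\ell=O(k^2)$, that is, $\log d/\log k\le2\log k+O(1)$.
\end{proof}

Input perturbation has no such barrier. Randomized response replaces $\mu$ by $\tanh(\epsilon/2)\mu$, so for fixed $\epsilon$ Theorem~\ref{upper} gives vanishing risk as soon as $n\ge Cd\log d$.

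\section{Conclusion}\label{conc}

We have determined the exponent of the optimal $L_p$-sensitivity of one-bit matrix completion at nearly linear sample sizes. Every accurate estimator amplifies single ratings along long paths in the rating graph, and Laplace output perturbation must pay for this.

Our results are for square matrices of fixed rank. When $k$ is a fixed power of $d$, Theorems~\ref{lower} and~\ref{upper} still hold, but their $L_1$ bounds differ by a power of $(\log d)/\delta$. Closing this gap and finding the dependence on a growing rank remain open.

\appendix

\section{Proof of Theorem~\ref{lower}}\label{pl}

We first show that few paths of length $\ell$ share both endpoints. Let $\mathcal N_j(a,v)$ be the number of self-avoiding paths of length $j$ from $a$ to $v$ in $\Omega$.

\begin{lemma}\label{paths}
Let $\Lambda=16e^{16\ell}\log d$. The event $\mathcal G=\{\max_{a,v}\mathcal N_\ell(a,v)\le\Lambda\}$ has probability at least $1/2$.
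\end{lemma}
\begin{proof}
Put $\Lambda_1=2$, and for $2\le j\le\ell$ put
\[
\Lambda_j=\nu_j\Lambda_{j-1},\qquad \nu_j=\frac{8\log d}{1+(t-j)\log k}\ge8 .
\]
Fix $a\ne v$ and condition on the graph with $v$ deleted. Suppose that in this graph all degrees are at most $2k$ and all counts $\mathcal N_{j-1}$ are at most $\Lambda_{j-1}$. Splitting according to the last edge writes $\mathcal N_j(a,v)$ as a sum of independent variables in $[0,\Lambda_{j-1}]$. Its mean is at most $(k/d)(2k)^{j-1}\le\Lambda_{j-1}k^{j-t}$. By Chernoff's bound and $\nu_j>e^2$, it exceeds $\Lambda_j$ with probability at most
\[
(ek^{j-t}/\nu_j)^{\nu_j}\le(k^{j-t}/e)^{\nu_j}=d^{-8}.
\]
Deleting a vertex cannot increase degrees or counts. A union bound over $a,v,j$, together with the degree bound, therefore gives $\mathcal N_\ell\le\Lambda_\ell$ everywhere with probability at least $1/2$. Finally, for $\ell\ge2$,
\[
\Lambda_\ell\le16\log d\prod_{j=2}^{\ell-1}\frac{8t}{\ell-j}=16\log d\,\frac{(8t)^{\ell-2}}{(\ell-2)!}\le16e^{8t}\log d\le\Lambda.\qedhere
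\]
\end{proof}

\noindent{\bf i) The prior.}
Let $L=\max_{|z|\le\alpha}\mu'(z)$ and $\theta=24\sqrt\delta$. Take $c_1$ small enough that $\theta\le\alpha$ and $L\theta\le1/8$. Draw $x_v$, $v\in V$, independently and uniformly from $[-1,1]$, and set $\m M_{ab}=\theta x_ax_b$. The rating on the edge $e=uv$ has mean $m_e=\mu(\theta x_ux_v)$, and $|m_e|\le1/8$. In this appendix, expectations also include $x$.

The event $\mathcal G$ is independent of $x$, and $\E x_a^2x_b^2=1/9$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{corr}
\frac1{d^2}\sum_{a,b}\E[1_{\mathcal G}\,x_ax_bf_{ab}]\ge\frac\theta{18}-\frac{\sqrt\delta}3=\frac\theta{24}.
\end{equation}

\noindent{\bf ii) Two bounds on mixed derivatives.}
Fix $\Omega$, a user $a$ and an item $b$. Let $F$ be the multilinear polynomial that agrees with $f_{ab}$ on $\{\pm1\}^\Omega$. For $S\subseteq\Omega$, let $\partial_SF$ be its mixed derivative evaluated at $(m_e)$. Then
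\[
f_{ab}(\m Y)=\sum_{S\subseteq\Omega}\partial_SF\prod_{e\in S}(\m Y_e-m_e),
\]
and the products are orthogonal given $\Omega$ and $x$. Hence $\partial_\emptyset F=\E[f_{ab}\mid\Omega,x]$, and for $j\ge1$,
\begin{equation}\label{pars}
\sum_{|S|=j}(\partial_SF)^2\le2^j\Var(f_{ab}\mid\Omega,x).
\end{equation}
For $e\in S$, the same expansion gives
\[
\partial_SF=\E\bigg[\frac{\m Y_e\,(f_{ab}(\m Y)-f_{ab}(\m Y^e))}2\prod_{e'\in S\setminus\{e\}}\frac{\m Y_{e'}-m_{e'}}{1-m_{e'}^2}\ \bigg|\ \Omega,x\bigg].
\]
Each factor in the product is at most $2$ in absolute value, so
\begin{equation}\label{infl}
|\partial_SF|\le2^{|S|}\,\E\big[\,|f_{ab}(\m Y)-f_{ab}(\m Y^e)|\ \big|\ \Omega,x\big].
\end{equation}

\noindent{\bf iii) Integration by parts along paths.}
Call a path from $a$ \emph{open} if it is self-avoiding and avoids $b$. An \emph{extension} of an open path adds one edge at its end, without backtracking. An extension that is not open is \emph{blocked}. We write $|\pi|$ for the length of a path $\pi$, and $\partial_\pi F$ for the derivative with respect to its edges.

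We define weights $w_\pi(x)$ for open and blocked paths with three properties:
\begin{itemize}
\item $w_\pi$ depends only on $x_b$ and the variables at the vertices of $\pi$;
\item $|w_\pi|\le(L\theta)^{|\pi|}$;
\item if $\pi$ is open, then $w_\pi$ is odd in the variable at its last vertex.
\end{itemize}
For the path of length zero, take $w=x_ax_b$. Given an open path $\pi$ ending at $v$, let
\[
W_\pi=\int_{x_v}^1w_\pi|_{x_v=z}\,dz,\qquad
w_{\pi u}=W_\pi\cdot\theta x_u\,\mu'(\theta x_vx_u)
\]
for each extension $\pi u$. Since $w_\pi$ is odd in $x_v$, the function $W_\pi$ is even in $x_v$, vanishes at $x_v=\pm1$, and satisfies $|W_\pi|\le(L\theta)^{|\pi|}$. If $\pi u$ is open, then $W_\pi$ does not depend on $x_u$. As $\mu'$ is even, $w_{\pi u}$ is then odd in $x_u$. The three properties follow by induction.

Integrating by parts in $x_v$ gives
\begin{equation}\label{ibp}
\E_x[w_\pi\,\partial_\pi F]=\E_x\Big[W_\pi\,\frac{\partial}{\partial x_v}\partial_\pi F\Big]=\sum_{\text{extensions }\pi u}\E_x[w_{\pi u}\,\partial_{\pi u}F].
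\end{equation}
The second equality is the chain rule. The backtracking term vanishes because $F$ is multilinear. Applying~\eqref{ibp} to every open path of length at most $\ell$ yields
\begin{equation}\label{expand}
\E[x_ax_bf_{ab}\mid\Omega]=\sum_{\substack{\pi\text{ blocked}\\|\pi|\le\ell}}\E_x[w_\pi\partial_\pi F]+\sum_{\substack{\pi\text{ open or blocked}\\|\pi|=\ell+1}}\E_x[w_\pi\partial_\pi F].
\end{equation}
We multiply this by $1_{\mathcal G}$, take expectations, and average over $(a,b)$.

\medskip\noindent{\bf iv) Short blocked paths contribute little.}
Let $n_j$ be the number of blocked paths of length $j\le\ell$. Such a path has $j$ distinct edges and ends at $b$ or at an earlier vertex. Therefore $\E n_j\le jd^{j-1}(k/d)^j\le j$. At most two blocked paths share an edge set, since a final cycle can be traversed in two directions. By~\eqref{pars} and the Cauchy--Schwarz inequality,
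\[
\frac1{d^2}\sum_{a,b}\E\sum_{\substack{\pi\text{ blocked}\\|\pi|=j}}|\partial_\pi F|
\le\frac1{d^2}\sum_{a,b}\E\sqrt{n_j\,2^{j+1}\Var(f_{ab}\mid\Omega,x)}
\le\sqrt{j2^{j+1}\delta}\le2^j\sqrt\delta .
\]
The first sum in~\eqref{expand} thus contributes at most $\sqrt\delta\sum_{j\ge1}(2L\theta)^j\le\sqrt\delta/2=\theta/48$.

\medskip\noindent{\bf v) Long paths force sensitivity.}
In the second sum, apply~\eqref{infl} with $e$ the last edge of $\pi$. The graph is bipartite, so $e$ determines the vertex reached after $\ell$ steps. On $\mathcal G$, each edge is therefore used at most $\Lambda$ times. With~\eqref{corr}, we obtain
\[
\frac\theta{48}\le\frac{(2L\theta)^{\ell+1}\Lambda}{d^2}\,\E\sum_{e\in\Omega}\|f(\m Y)-f(\m Y^e)\|_1 .
\]
Divide by $n=kd$ and substitute $\theta$ and $\Lambda$. Since $\ell\ge1$, all constants can be absorbed into $c_1^{\ell/2}$. This proves~\eqref{lb} on average over the prior, and hence for some rank-one $\m M$.

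For the last claim, apply~\eqref{ibp} only once. The resulting edges are incident to $a$, so for each edge only one row of $f(\m Y)-f(\m Y^e)$ appears. That row has $L_1$ norm at most $d^{1-1/p}\Delta_p(f)$. Now~\eqref{corr} and~\eqref{infl} give
\[
\theta/24\le2L\theta\,d^{-2}\,n\,d^{1-1/p}\Delta_p(f),
\]
so $\Delta_p(f)\ge d^{1/p}/(48Lk)$.\qed

\section{Proof of Theorem~\ref{upper}}\label{pu}

The output is constant when $\Omega$ is not good, so fix a good $\Omega$. Let $s\in[2,\infty)$ be conjugate to $p$. The condition $p\ge p_0$ says that $C_0k^{-1/s}\le\theta/2$. For a matrix or vector with rows indexed by $V$, write
\[
\rn{\m Z}_s=\Big(\frac1N\sum_v|\m Z_v|^s\Big)^{1/s},\qquad\text{so that }\rn{\m Z}_2=\|\m Z\|_F/\sqrt N .
\]
The following lemma turns Frobenius bounds into bounds in this stronger norm.

\begin{lemma}\label{boot}
If $\theta|\m Z_v|\le\sum_u\G_{vu}|\m Z_u|+z_v$ for all $v$, then $\rn{\m Z}_s\le(4/\theta)(\rn{\m Z}_2+\rn{\m z}_s)$.
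\end{lemma}
\begin{proof}
The operator $\G-\E\G$ has norm at most $C_0/\sqrt k$ on $L_2$ and at most $3$ on $L_\infty$. By Riesz--Thorin interpolation, its norm on $L_s$ is at most $C_0k^{-1/s}\le\theta/2$. Also $\sum_u(\E\G)_{vu}|\m Z_u|\le2\rn{\m Z}_2$ for every $v$. Hence $\theta\rn{\m Z}_s\le(\theta/2)\rn{\m Z}_s+2\rn{\m Z}_2+\rn{\m z}_s$.
\end{proof}

We also use the Daleckii--Krein formula~\cite[Theorem V.3.3]{bh}. For a smooth scalar function $\chi$, in an eigenbasis of $\m H$, the derivative $D\chi(\m H)[\m Z]$ has entries $\frac{\chi(\lambda_i)-\chi(\lambda_j)}{\lambda_i-\lambda_j}\m Z_{ij}$. The quotient means $\chi'(\lambda_i)$ when $\lambda_i=\lambda_j$.

In steps i)--iv), $\m A$ is any symmetric matrix with $\operatorname{abs}(\m A)\le\G$ entrywise. This includes the segment between any two neighboring datasets.

\medskip\noindent{\bf i) Bounds on the solution.}
Let $\m y$ minimize~\eqref{prog}. Put
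\[
\m H=\m A-\diag\m y,\qquad\m U=\sqrt N\,g(\m H),\qquad\m S=\max(\m H,\theta),
\]
where the maximum acts on eigenvalues. Let $\m P$ project onto the eigenvectors of $\m H$ with eigenvalue at least $\theta$. Then $\m X=\m U\m U^\top$, and stationarity in~\eqref{prog} reads
\begin{equation}\label{stat}
y_v=\kappa N\varphi(\m H)_{vv}=\kappa|\m U_v|^2\ge0 .
\end{equation}
Thus $\m H\preceq\m A\preceq2\m I$, so $\theta\m I\preceq\m S\preceq2\m I$ and $\|g(\m H)\|\le\sqrt2$. Since $\m H\m U=\m U\m S$ and $\m H\m P=\m P\m S$,
\begin{equation}\label{rows}
(\m A\m U)_v=\m U_v(\m S+y_v\m I),\qquad(\m A\m P)_v=\m P_v(\m S+y_v\m I).
\end{equation}
At a vertex maximizing $|\m U_v|$, the first identity gives $(\theta+y_v)|\m U_v|\le2|\m U_v|$. By~\eqref{stat},
\begin{equation}\label{B}
\max_v|\m U_v|\le B:=\sqrt{2/\kappa}.
\end{equation}
Next, by~\eqref{good} and $\|\E\G\|_F=\sqrt2$,
\[
\theta\tr\m P\le\langle\m H,\m P\rangle\le\langle\m A,\m P\rangle\le\langle\G,\operatorname{abs}(\m P)\rangle\le\sqrt{2\tr\m P}+\frac\theta2\tr\m P .
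\]
Hence $\tr\m P\le8/\theta^2$. The second identity in~\eqref{rows} allows us to apply Lemma~\ref{boot} with $\m z=\m0$, which gives
\begin{equation}\label{P}
\rn{\sqrt N\,\m P}_s\le12/\theta^2 .
\end{equation}

\noindent{\bf ii) The derivative in Frobenius norm.}
By strong convexity and the implicit function theorem, $\m y$ is continuously differentiable in $\m A$. Let dots denote derivatives in a symmetric direction $\m E$ with $\|\m E\|_s\le N^{2/s-1}$. H\"older's inequality gives $\|\m E\|_F\le1$ and $\rn{\sqrt N\,\m E}_s\le1$.

Differentiating the definition of $g$ shows that $0\le g'\le\beta(g+1/d)$, where $\beta=C(\log d)/\theta\ge1/\theta$. The divided differences of $g$ are therefore at most $\beta(g(\lambda_i)+g(\lambda_j)+1/d)$. So for symmetric $\m Z$,
\begin{equation}\label{dg}
\|Dg(\m H)[\m Z]\|_F\le\beta\big(2\|g(\m H)\m Z\|_F+\|\m Z\|_F/d\big).
\end{equation}
In particular, $\|Dg(\m H)[\m E]\|_F\le4\beta$. Differentiating~\eqref{stat} gives
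\[
\dot y_v+\kappa N\big(D\varphi(\m H)[\diag\dot{\m y}]\big)_{vv}
=2\kappa\big\langle\m U_v,\sqrt N\,(Dg(\m H)[\m E])_v\big\rangle .
\]
Multiply by $\dot y_v$ and sum over $v$. The second term contributes a nonnegative amount, because the divided differences of $\varphi$ are nonnegative. By~\eqref{B}, we get $\rn{\dot{\m y}}_2\le8\kappa B\beta$, and so
\[
\|g(\m H)\diag\dot{\m y}\|_F\le B\rn{\dot{\m y}}_2\le16\beta .
\]
Since $\dot{\m H}=\m E-\diag\dot{\m y}$ and $B\ge1$, we also have $\|\dot{\m H}\|_F\le1+16\beta\sqrt N$. With~\eqref{dg}, this yields
\begin{equation}\label{l2}
\|g(\m H)\dot{\m H}\|_F\le C\beta,\qquad\rn{\dot{\m U}}_2=\|Dg(\m H)[\dot{\m H}]\|_F\le C\beta^2 .
\end{equation}

\noindent{\bf iii) The derivative row by row.}
The matrix $\m W=\m U\m S=\sqrt N\,\m Hg(\m H)$ is differentiable, although $\m S$ need not be. Set $\m R=\dot{\m W}-\dot{\m U}\m S$. In an eigenbasis of $\m H$, the Daleckii--Krein formula gives
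\[
\m R_{ij}=\sqrt N\,g(\lambda_i)\,\frac{\max(\lambda_i,\theta)-\max(\lambda_j,\theta)}{\lambda_i-\lambda_j}\,\dot{\m H}_{ij},
\]
with the quotient read as $1$ when $\lambda_i=\lambda_j$. The quotient lies in $[0,1]$. Hence $\m R=\m P\m R$, and $\|\m R\|_F\le C\beta\sqrt N$ by~\eqref{l2}. In the original basis, $|\m R_v|\le|\m P_v|\,\|\m R\|_F$, so~\eqref{P} gives $\rn{\m R}_s\le C\beta/\theta^2$.

Now differentiate $\m A\m U=\m W+(\diag\m y)\m U$, using~\eqref{stat}:
\[
(\m A\dot{\m U})_v+(\m E\m U)_v-\m R_v=\dot{\m U}_v(\m S+y_v\m I)+2\kappa\langle\m U_v,\dot{\m U}_v\rangle\m U_v .
\]
The inner product of the right side with $\dot{\m U}_v$ is at least $\theta|\dot{\m U}_v|^2$. Therefore
\[
\theta|\dot{\m U}_v|\le\sum_u\G_{vu}|\dot{\m U}_u|+\sqrt{2N}\,|\m E_v|+|\m R_v| .
\]
Lemma~\ref{boot} and~\eqref{l2} give $\rn{\dot{\m U}}_s\le C\beta^4$, so $\max_v|\dot{\m U}_v|\le C\beta^4N^{1/s}$. From $\m X=\m U\m U^\top$ and~\eqref{B}, we get $\|\dot{\m X}\|_\infty\le CB\beta^4N^{1/s}$. Removing the normalization of $\m E$, we have shown that for every symmetric $\m E$,
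\begin{equation}\label{dual}
\|D\m X(\m A)[\m E]\|_\infty\le CB\beta^4N^{1/p}\|\m E\|_s .
\end{equation}

\noindent{\bf iv) Duality.}
By the envelope theorem, $\m X=\nabla\Psi(\m A)$. Thus $D\m X(\m A)$ is a Hessian and is self-adjoint. The dual of~\eqref{dual} is
\[
\|D\m X(\m A)[\m E]\|_p\le CB\beta^4N^{1/p}\|\m E\|_1 .
\]
Flipping one rating changes $\m A$ by $4/k$ in $L_1$. Integrate along the segment, and note that line 3 of Algorithm~\ref{alg} is $C$-Lipschitz in each entry. Since $B\beta^4\le C((\log d)/\theta)^6$, the sensitivity bound follows.

\medskip\noindent{\bf v) The risk.}
Work on the event of Lemma~\ref{random}. Its complement contributes at most $C/d\le C\theta^2$ to the risk.

Since $\mu$ is analytic, Bernstein's approximation theorem gives a polynomial of degree $J\le C\log(1/\theta)$ that is within $\theta/4$ of $\mu$ on $[-\alpha,\alpha]$. Applying it entrywise to $\m M$ gives a matrix $\m Q$ with $\|\m Q-\mu(\m M)\|_\infty\le\theta/4$, where $\mu$ also acts entrywise. Expanding in monomials of the $r$ row factors shows that $\m Q$ has rank at most $q=(J+1)^r$.

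Let $\m T=\operatorname{dil}(\m Q)/d$. Since $\E\m A=\operatorname{dil}(\mu(\m M))/d$, we have $\|\m A-\m T\|\le3\theta/4$. The matrix $\m T$ has at most $q$ positive eigenvalues. As $\m H\preceq\m A$, at most $q$ eigenvalues of $\m H$ reach $\theta$.

Let $\m Z=(\m H-\theta\m I)_+$ and $\m Z'=(\m T-\theta\m I)_+$. Both have rank at most $q$. Taking the positive part is the projection onto a convex cone, so
\[
\|\m Z-\m Z'\|_F^2\le\langle\m Z-\m Z',\m H-\m T\rangle\le\theta\sqrt{2q}\,\|\m Z-\m Z'\|_F+\sum_vy_v\m Z'_{vv}.
\]
The inequality $(\lambda-\theta)_+\le\lambda^2/(4\theta)$ and the bound $\|\m Q\|_\infty\le2$ give $\m Z'_{vv}\le1/(d\theta)$. By~\eqref{stat}, $\sum_vy_v=\kappa N\tr\varphi(\m H)\le4\kappa dq$. The last sum in the display is thus at most $4\theta^2q$, and $\|\m Z-\m Z'\|_F\le C\theta\sqrt q$.

Comparing eigenvalues shows that $\|\varphi(\m H)-\m Z\|_F$ and $\|\m Z'-\m T_+\|_F$ are each at most $\theta\sqrt q$. Hence
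\[
\|\m X-N\m T_+\|_F\le Cd\,\theta\sqrt q .
\]
The user--item block of $N\m T_+$ is $\m Q$, so that of $\m X$ is within $Cd\,\theta\sqrt q$ of $\mu(\m M)$ in Frobenius norm. Line 3 is $C$-Lipschitz and maps $\mu(\m M)$ to $\m M$. Therefore $\risk(f_\theta)\le C\theta^2q\le C\theta^2\log^r(1/\theta)$.\qed

\end{document}
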